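\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\pl}{\mathsf{pl}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\g}{\mathfrak{g}}
\renewcommand{\S}{\mathcal{S}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}

\title{When is fusion necessary? \\ The efficiency of inferential models \\ with a single random set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complete-class theorem for inferential models (IMs) matches a given confidence region by fusing a family of predictive random sets, one for each parameter value. The original IM construction allows only one random set. I determine what this restriction costs when the association generates an iid sample one observation at a time. For smooth associations, the smallest limiting expected volume, averaged over the parameter, is an explicit functional of a Gaussian process. For the usual quantile association, a single random set can be efficient everywhere if and only if the association is a Lie group action. With real-valued data and no parameter-free quantile, this leaves only location families, location--scale families, and a three-parameter projective class. In every other analytic model of this kind, each choice of random set is inefficient at almost every parameter value, while a fused IM is efficient at all of them. The loss can be arbitrarily large.
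\end{abstract}

\section{Introduction}
\label{S:intro}

An inferential model (IM) turns inference about a parameter into prediction of an auxiliary variable (Martin and Liu, 2013). One writes the data as $X=a(\theta,U)$, predicts $U$ by a calibrated random set, and solves for $\theta$. Much of the appeal is that the prediction makes no reference to the unknown parameter. Martin (2017, Theorem~3) proved that, starting from any compatible association $a$, one can match or improve any nested family of confidence regions by an IM; see also Martin (2021). His proof, however, uses a different random set for each candidate parameter value and then \emph{fuses} the results. He notes that fusion is unnecessary under group invariance. This leaves a natural question: are groups the only way to avoid fusion, and what is lost, in other models, by doing without it?

To make the question precise, let $X_1,\ldots,X_n$ be iid with distribution $\prob_\theta$, where $\theta$ lies in an open connected set $\Theta\subseteq\RR^k$. Fix a recipe for simulating one observation and apply it $n$ times:
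\begin{equation}
\label{eq:assoc}
X_i=a(\theta,U_i),\qquad U_1,\ldots,U_n \text{ iid } \prob_U \text{ on } \UU.
\end{equation}
This is the standard baseline association. I call an IM \emph{ordinary} if it uses a single random set in $\UU^n$. That set may depend in any way on $n$ and on the model, but not on the candidate parameter value.

Two recent results come closest to the question. Martin and Williams (2025) prove that the likelihood-based IM is asymptotically efficient. Viewed on the auxiliary space of \eqref{eq:assoc}, that IM is fused, and Raner (2026a, Sec.~2.4) lists the extension of their result to IMs built from associations and predictive random sets as an open problem. Raner (2026b, Theorem~3.2) uses the Neyman--Pearson lemma to find the single random set with the smallest expected volume, averaged over a design measure. He assumes that the auxiliary variable has been reduced to the dimension of $\theta$ and that the association can be solved for either one. I adopt his averaged criterion, but make no such reduction. The goal here is to evaluate the optimum in large samples, compare it with what fusion achieves, and identify the models in which the two agree.

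The answer depends on the score function, regarded as a function of the auxiliary variable. Its components span a $k$-dimensional space $H_\theta\subset L^2(\prob_U)$, and an ordinary IM pays for any movement of this space with $\theta$. Section~\ref{S:cost} finds the exact cost, and shows that fusion removes it. Section~\ref{S:group} shows that the cost vanishes only when $H_\theta$ is constant, and that, for quantile associations, constancy forces a Lie group structure. The scope of these results is discussed in Section~\ref{S:remarks}, and examples follow in Section~\ref{S:examples}.

\section{What does fusion add?}
\label{S:setup}

\subsection{Ordinary and fused IMs}

Write $X$ and $U$ for the $n$-tuples in \eqref{eq:assoc}, and let $a$ act on them coordinatewise. All spaces are standard Borel, and associations and contours are assumed jointly measurable. A random set $\S\subseteq\UU^n$, with contour $\gamma(u)=\prob_\S(\S\ni u)$, is \emph{calibrated} if $\prob\{\gamma(U)\le\alpha\}\le\alpha$ for all $\alpha\in(0,1)$. An ordinary IM takes a calibrated $\S$ for which
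\[ \Theta_x(\S)=\{\vartheta: x=a(\vartheta,u)\text{ for some }u\in\S\} \]
is almost surely non-empty for every $x$. Its plausibility contour and regions are
\[ \pl_x(\{\vartheta\})=\prob_\S\{\Theta_x(\S)\ni\vartheta\},\qquad \Pi_\alpha(x)=\{\vartheta:\pl_x(\{\vartheta\})>\alpha\}. \]
Since $u\in\S$ implies $\vartheta\in\Theta_{a(\vartheta,u)}(\S)$,
\begin{equation}
\label{eq:key}
\pl_{a(\vartheta,u)}(\{\vartheta\})\ge\gamma(u)\quad\text{for all $\vartheta$ and $u$}.
\end{equation}
This gives \emph{validity}: $\Pi_\alpha(X)$ has coverage at least $1-\alpha$, for every $n$ and $\alpha$.

A \emph{fused} IM computes the contour at $\vartheta$ from a calibrated random set $\S_\vartheta$, and extends it to other assertions by taking suprema. If this contour has supremum~1 for each $x$, then the result is again a valid plausibility function (Martin, 2017, Theorem~2).

All the random sets constructed below have the standard form
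\begin{equation}
\label{eq:prs}
\S=\{u:T(u)\le T(U')\},
\end{equation}
where $U'$ is a copy of $U$ and $T$ is lower semicontinuous. These sets are closed, nested and calibrated, with $\gamma(u)=\prob\{T(U)\ge T(u)\}$.

\subsection{Efficiency}

Throughout, the model is identifiable and \emph{regular}. The latter means that $\prob_\theta$ has a density $f_\theta$, that $\theta\mapsto f_\theta^{1/2}$ is continuously differentiable in $L^2$ with derivative $\frac12 s_\theta f_\theta^{1/2}$, and that the information $I_\theta=\E_\theta(s_\theta s_\theta^\top)$ is non-singular. In particular, $\theta\mapsto f_\theta$ is continuously differentiable in $L^1$, with derivative $s_\theta f_\theta$.

Let $q_\alpha^2$ be the upper $\alpha$-quantile of the chi-square distribution with $k$ degrees of freedom, and let $v_\alpha$ be the volume of the ball of radius $q_\alpha$ in $\RR^k$. For a compact window $K\subset\Theta$, define
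\[ V_n(\theta)=v_\alpha^{-1}\,n^{k/2}\,(\det I_\theta)^{1/2}\;\E_\theta\vol\{\Pi_\alpha(X)\cap K\}. \]
This is the expected volume relative to the nominal volume of the Wald ellipsoid. The window only discards remote parameter values, so lower bounds on $V_n$ remain true without it. A sequence of IMs is \emph{efficient at $\theta$}, at level $\alpha$, if $\limsup_n V_n(\theta)\le1$ for every compact neighborhood $K$ of $\theta$.

The lower bounds will hold for every association of the form \eqref{eq:assoc}. For the constructions, I need the association to be \emph{smooth}. This means that $\prob_U$ is uniform on $\UU=(0,1)^d$, that $a$ is $C^\infty$ in $(\theta,u)$, and that each $a(\theta,\cdot)$ is a diffeomorphism onto a fixed open set $\XX\subseteq\RR^d$. Its inverse is denoted by $R_\theta$. In this case $f_\theta=|\det DR_\theta|$ is smooth and positive, and $s_\theta=\nabla_\theta\log f_\theta$.

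\subsection{Scores on the auxiliary space}

The association puts all the scores on one probability space. Define
\[ h_\theta(u)=I_\theta^{-1/2}s_\theta(a(\theta,u)),\qquad Z_n(\theta)=n^{-1/2}\sum_{i=1}^n h_\theta(U_i). \]
The components of $h_\theta$ have mean zero and are orthonormal in $L^2(\prob_U)$. Call their span $H_\theta$ the \emph{score space}. Let $\Theta^\star$ be the set of Lebesgue points of $\theta\mapsto h_\theta$, that is, those $\theta$ with
\[ r^{-k}\int_{|\vartheta-\theta|<r}\|h_\vartheta-h_\theta\|_2\,d\vartheta\to0\quad\text{as }r\to0. \]
By the Lebesgue differentiation theorem for Bochner integrals, $\Theta^\star$ contains almost every $\theta$. For a smooth association $\Theta^\star=\Theta$, because $h_\theta$ is then pointwise continuous in $\theta$ with constant norm, hence continuous in $L^2$.

Let $W$ be the isonormal Gaussian process on $L^2(\prob_U)$, and take a jointly measurable version of $W_\theta=W(h_\theta)$. Each $W_\theta$ is standard normal in $\RR^k$, and $\E(W_\theta W_\vartheta^\top)=\int h_\theta h_\vartheta^\top\,d\prob_U$. Put
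\begin{equation}
\label{eq:rho}
\rho(z)=\int_{\RR^k}e^{t^\top z-|t|^2/2}\,dt=(2\pi)^{k/2}e^{|z|^2/2}.
\end{equation}
Write $Q_Y$ for the quantile function of a random variable $Y$. For a probability measure $\nu$ on $\Theta$, define
\begin{equation}
\label{eq:Lambda}
M=\int\rho(W_\theta)\,\nu(d\theta),\qquad \Lambda_\alpha(\nu)=\frac1{v_\alpha}\int_0^{1-\alpha}Q_M(s)\,ds.
\end{equation}
I will use the following form of the Neyman--Pearson lemma: if $Y\ge0$ and $\prob(A)\ge1-\alpha$, then
\begin{equation}
\label{eq:np}
\E(1_AY)\ge\int_0^{1-\alpha}Q_Y(s)\,ds.
\end{equation}
On an atomless space, some event of probability $1-\alpha$ gives equality.

\section{The cost of not fusing}
\label{S:cost}

\subsection{Two preliminary results}

Index the candidate values by $\vartheta_n(\theta,t)=\theta-n^{-1/2}I_\theta^{-1/2}t$, for $t\in\RR^k$. Expected volume is integrated false coverage (Pratt, 1961), so
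\begin{equation}
\label{eq:pratt}
v_\alpha V_n(\theta)=\int\prob_\theta\{\vartheta_n(\theta,t)\in\Pi_\alpha(X)\cap K\}\,dt.
\end{equation}
With $\vartheta=\vartheta_n(\theta,t)$, let
\[ L_n(\theta,t)=\prod_{i=1}^n\frac{f_\theta}{f_\vartheta}\bigl(a(\vartheta,U_i)\bigr)\quad\text{if }\vartheta\in K, \]
and let $L_n(\theta,t)=0$ otherwise. Regular models are locally asymptotically normal, uniformly on compact sets (Bickel et al., 1998, Prop.~2.1.2). In the present notation, if $\theta_n\in K$ and $\vartheta_n=\vartheta_n(\theta_n,t)\in K$, with $t$ fixed, then $Z_n(\vartheta_n)$ is asymptotically standard normal and
\begin{equation}
\label{eq:lan}
\log L_n(\theta_n,t)=t^\top Z_n(\vartheta_n)-|t|^2/2+o_\prob(1).
\end{equation}

The variable $M$ has infinite mean, so truncation is needed. For $r,c>0$, set
\[ m(z)=\int_{|t|\le r}\bigl(c\wedge e^{t^\top z-|t|^2/2}\bigr)\,dt, \]
a bounded continuous function that increases to $\rho$ as $r,c\to\infty$. Define
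\begin{gather*}
Y=\int m(W_\theta)\,\nu(d\theta),\qquad Y_n=\int m(Z_n(\theta))\,\nu(d\theta),\\
\tilde Y_n=\int\!\!\int_{|t|\le r}\{c\wedge L_n(\theta,t)\}\,dt\,\nu(d\theta).
\end{gather*}

\begin{lem}
\label{lem:local}
If $\nu$ is concentrated on $\Theta^\star\cap\operatorname{int}K$, then $\E|\tilde Y_n-Y_n|\to0$ and $\int_0^1|Q_{Y_n}-Q_Y|\to0$.
\end{lem}

\begin{proof}
Fix $\theta\in\Theta^\star\cap\operatorname{int}K$. Since $\E|Z_n(\vartheta)-Z_n(\theta)|\le\|h_\vartheta-h_\theta\|_2$, the Lebesgue point property gives
\[ \int_{|t|\le r}\E|Z_n(\vartheta_n(\theta,t))-Z_n(\theta)|\,dt\to0. \]
The function $y\mapsto c\wedge e^y$ is bounded and Lipschitz. So, by \eqref{eq:lan},
\[ \E\Bigl|\int_{|t|\le r}\{c\wedge L_n(\theta,t)\}\,dt-m(Z_n(\theta))\Bigr|\to0. \]
Integrating over $\theta$ proves the first claim, by bounded convergence. Next, for each integer $p\ge1$, the multivariate central limit theorem gives
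\[ \E Y_n^p=\int\E\prod_{j=1}^p m(Z_n(\theta_j))\;\nu(d\theta_1)\cdots\nu(d\theta_p)\to\E Y^p. \]
The variables are uniformly bounded. Hence $Y_n\to Y$ in distribution, and the quantile functions converge almost everywhere and in $L^1$.
\end{proof}

The constructions must also keep $\Theta_x(\S)$ non-empty and exclude distant candidates. The next lemma does both without reference to the parameter. For a smooth association, let $G_0$ be the uniform distribution function on $\UU$, let $\hat G_u$ be the empirical distribution function of $u\in\UU^n$, and define the Cram\'er--von Mises statistic
\[ D_n(u)=n^{1/2}\|\hat G_u-G_0\|_2. \]
It is continuous in $u$, and $\E D_n^2(U)\le\frac14$. Therefore
\begin{equation}
\label{eq:eta}
\prob\{D_n(U)>b\}\le\eta:=1/(4b^2).
\end{equation}

\begin{lem}
\label{lem:global}
Suppose that the association is smooth.
\begin{itemize}
\item[\rm(a)] There are $\lambda<1$ and closed sets $N_n\subseteq\UU^n$ such that $\Theta_x(N_n)\ne\varnothing$ for all $x$, and $\prob_\theta\{R_\vartheta(X)\in N_n\}=\lambda^n$ for all $\theta,\vartheta$.
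\item[\rm(b)] There is $\kappa=\kappa(K)>0$ such that, whenever $\theta$ and $\vartheta=\vartheta_n(\theta,t)$ lie in $K$,
\[ \prob_\theta\{D_n(R_\vartheta(X))\le b\}\le\exp\{-2(\kappa|t|-b-\tfrac12)_+^2\}. \]
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $\UU_0$ be the closed set of $u\in\UU$ at which $a(\theta,u)$ does not depend on $\theta$. By identifiability, $\lambda=\prob_U(\UU_0)<1$. Fix $\theta_0$, and let $\varphi_\theta=R_\theta\circ a(\theta_0,\cdot)$ act on $\UU^n$. Each point of the open set $O=\UU^n\setminus\UU_0^n$ is moved by some $\varphi_\theta$, so it has a neighborhood disjoint from its image under that map. Refine this cover of $O$ to a countable cover by open balls, locally finite in $O$, whose closures lie in $O$. Let $N_n$ be the union of $\UU_0^n$ and the boundary spheres of these balls. It is closed in $\UU^n$.

Given $x$, put $u=R_{\theta_0}(x)$. If $u\in\UU_0^n$, then $\theta_0\in\Theta_x(N_n)$. Otherwise $u$ lies in one of the balls. The connected set $\{R_\theta(x):\theta\in\Theta\}=\{\varphi_\theta(u):\theta\in\Theta\}$ then has points inside and outside that ball, so it meets the boundary sphere.

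Finally, $R_\vartheta(X)$ has a density, so it misses the spheres almost surely. Also, $R_\vartheta(X_i)\in\UU_0$ if and only if $X_i\in a(\vartheta,\UU_0)=a(\theta,\UU_0)$, which has $\prob_\theta$-probability $\lambda$.

(b) Let $G_{\theta,\vartheta}$ be the distribution function of $R_\vartheta(X_1)$ under $\prob_\theta$. Then
\[ G_{\theta,\vartheta}(y)-G_0(y)=\int1\{R_\vartheta(x)\le y\}\,(f_\theta-f_\vartheta)(x)\,dx. \]
I claim that $\|G_{\theta,\vartheta}-G_0\|_2/|\theta-\vartheta|$ is bounded away from zero over distinct $\theta,\vartheta\in K$. If not, it tends to zero along a sequence with $\theta_j\to\theta$, $\vartheta_j\to\vartheta$ and $(\theta_j-\vartheta_j)/|\theta_j-\vartheta_j|\to e$. The functions $(f_{\theta_j}-f_{\vartheta_j})/|\theta_j-\vartheta_j|$ converge in $L^1$ to a limit $\psi$, equal to $(f_\theta-f_\vartheta)/|\theta-\vartheta|$ if $\theta\ne\vartheta$ and to $e^\top s_\theta f_\theta$ otherwise. In both cases $\psi\ne0$. But passing to the limit gives $\int1\{R_\vartheta\le y\}\,\psi=0$ for all $y$. Since $R_\vartheta$ is a diffeomorphism, $\psi=0$, a contradiction.

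Hence $n^{1/2}\|G_{\theta,\vartheta}-G_0\|_2\ge\kappa|t|$ for some $\kappa>0$. The event in (b) therefore implies
\[ \Delta:=n^{1/2}\|\hat G_{R_\vartheta(X)}-G_{\theta,\vartheta}\|_2\ge\kappa|t|-b. \]
Now $\E_\theta\Delta\le\frac12$, and changing one observation changes $\Delta$ by at most $n^{-1/2}$. The bounded differences inequality (McDiarmid, 1989) gives $\prob_\theta(\Delta\ge\frac12+y)\le e^{-2y^2}$ for $y\ge0$, as required.
\end{proof}

\subsection{An exact asymptotic bound}

The first main result says that $\Lambda_\alpha(\nu)$ in \eqref{eq:Lambda} is the factor by which the best ordinary IM inflates the efficient volume, and that a fused IM on the same association suffers no inflation.

\begin{thm}
\label{thm:cost}
Let $\nu$ be a probability measure concentrated on $\Theta^\star\cap\operatorname{int}K$.
\begin{itemize}
\item[\rm(a)] For any association \eqref{eq:assoc}, any sequence of ordinary IMs, and any $\alpha\in(0,1)$,
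\[ \liminf_{n\to\infty}\int V_n\,d\nu\ge\Lambda_\alpha(\nu). \]
\item[\rm(b)] If the association is smooth, then there is one sequence of ordinary IMs such that $\int V_n\,d\nu\to\Lambda_\alpha(\nu)$ for every $\alpha\in(0,1)$ with $\alpha\ne\prob(M=\infty)$.
\item[\rm(c)] If the association is smooth, then there is one sequence of valid fused IMs such that $\limsup_n\sup_{\theta\in K}V_n(\theta)\le1$ for every $\alpha\in(0,1)$ and every compact $K$.
\end{itemize}
\end{thm}

No level is excluded in (b) when $M$ is almost surely finite, for example, when $\nu$ has finite support or $W_\theta$ has continuous paths.

\begin{proof}
(a) Let $A_n=\{u:\gamma(u)>\alpha\}$. This set has probability at least $1-\alpha$, and it is the same for every candidate $\vartheta$. By \eqref{eq:key}, $u\in A_n$ implies $\vartheta\in\Pi_\alpha(a(\vartheta,u))$. Changing measure from $\prob_\theta$ to $\prob_\vartheta$ in \eqref{eq:pratt}, and discarding any singular part, gives
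\begin{equation}
\label{eq:change}
v_\alpha V_n(\theta)\ge\int\E\{1_{A_n}L_n(\theta,t)\}\,dt.
\end{equation}
So, by Lemma~\ref{lem:local} and \eqref{eq:np},
\[ v_\alpha\int V_n\,d\nu\ge\E(1_{A_n}\tilde Y_n)\ge\E(1_{A_n}Y_n)-o(1)\ge\int_0^{1-\alpha}Q_Y-o(1). \]
As $r,c\to\infty$, $Y$ increases to $M$ and $Q_Y$ increases to $Q_M$. Monotone convergence proves (a).

(b) For a smooth association, $\vartheta\in\Pi_\alpha(x)$ if and only if $R_\vartheta(x)\in A_n$. The densities are positive, so the integrands in \eqref{eq:pratt} and \eqref{eq:change} are equal.

Fix $b\ge1$ and $r,c>0$, and let $J=1+\sup m$. Regard $Y_n$ as a function on $\UU^n$, where it is continuous. Use the random set \eqref{eq:prs} with
\[ T_n(u)=\begin{cases}-1,&u\in N_n,\\ Y_n(u)+\delta_nu_1^1+J\,1\{D_n(u)>b\},&u\notin N_n.\end{cases} \]
Here $u_1^1$ is the first coordinate of $u_1$, and $\delta_n\in(0,1/n)$ is chosen so that $Y_n+\delta_nU_1^1$ has no atoms. All but countably many values will do, since, for two independent copies of $U$, the events of a tie at different values of $\delta_n$ are almost surely disjoint. The function $T_n$ is lower semicontinuous, and $\S\supseteq N_n$ always. By Lemma~\ref{lem:global}(a), this defines an ordinary IM.

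Let $\eta<\alpha<1-\eta$. The $o(1)$ terms below are uniform over these $\alpha$. If $u\notin N_n$ and $D_n(u)>b$, then $\gamma(u)\le\prob(T_n\ge J)\le\eta$, by \eqref{eq:eta}. Hence $A_n\subseteq N_n\cup\{D_n\le b\}$. By Lemma~\ref{lem:global}, the range $|t|>r$ contributes to \eqref{eq:pratt} at most $O(n^{k/2}\lambda^n)+\epsilon_1$, where
\[ \epsilon_1=\int_{|t|>r}\exp\{-2(\kappa|t|-b-\tfrac12)_+^2\}\,dt. \]
For $|t|\le r$, use $\E L_n\le1$ to write
\[ \E(1_{A_n}L_n)\le\E\{1_{A_n}(c\wedge L_n)\}+1-\E(c\wedge L_n). \]
Integrating and applying Lemma~\ref{lem:local} gives
\[ v_\alpha\int V_n\,d\nu\le\E(1_{A_n}Y_n)+\epsilon_1+\epsilon_2+o(1),\qquad\epsilon_2=\vol\{|t|\le r\}-\E Y. \]

The only possible atom of $T_n$ is at $-1$, with mass $\lambda^n$. So, for large $n$, $A_n$ is a lower level set of $T_n$ with probability exactly $1-\alpha$. Since $Y_n\le T_n+J1_{N_n}$,
\[ \E(1_{A_n}Y_n)\le\int_0^{1-\alpha}Q_{T_n}+J\lambda^n. \]
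Also, $T_n\le Y_n+1/n$ outside an event of probability at most $\eta$, so $Q_{T_n}(s)\le Q_{Y_n}(s+\eta)+1/n$. By Lemma~\ref{lem:local} and $Y\le M$,
\begin{equation}
\label{eq:upper}
v_\alpha\int V_n\,d\nu\le\int_\eta^{1-\alpha+\eta}Q_M+\epsilon_1+\epsilon_2+o(1).
\end{equation}

For $b=j$, choose $r$ so that $\epsilon_1\le1/j$, and then $c$ so that $\epsilon_2\le1/j$. The latter is possible because $\E e^{t^\top W_\theta-|t|^2/2}=1$. Let $j=j(n)\to\infty$ slowly enough that the $o(1)$ term in \eqref{eq:upper} is at most $1/j$. If $\alpha>\prob(M=\infty)$, then $Q_M$ is finite slightly beyond $1-\alpha$, and the right side of \eqref{eq:upper} tends to $v_\alpha\Lambda_\alpha(\nu)$. If $\alpha<\prob(M=\infty)$, then $\Lambda_\alpha(\nu)=\infty$. In either case, (a) completes the proof.

(c) Fix $b$, and define $\S_\vartheta$ by \eqref{eq:prs}, using
\[ T_{n,\vartheta}=\begin{cases}-1&\text{on }N_n,\\ |Z_n(\vartheta)|&\text{on }\{D_n\le b\}\setminus N_n,\\ \infty&\text{elsewhere}.\end{cases} \]
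This is lower semicontinuous. By Lemma~\ref{lem:global}(a), the fused contour attains the value~1 for each $x$, so the fused IM is valid.

Let $\alpha>2\eta$. For large $n$, the distribution function of $|Z_n(\vartheta)|$ is uniformly within $\eta$ of that of $|W_\vartheta|$, for all $\vartheta\in K$. Together with \eqref{eq:eta}, this shows that the contour of $\S_\vartheta$ exceeds $\alpha$ only on
\[ N_n\cup\{D_n\le b,\ |Z_n(\vartheta)|\le q_{\alpha-2\eta}\}. \]
Take any $\theta_n\in K$ and any $t$, and consider those $n$ with $\vartheta_n=\vartheta_n(\theta_n,t)\in K$. By \eqref{eq:lan} and Le Cam's third lemma, $Z_n(\vartheta_n)$ evaluated at $R_{\vartheta_n}(X)$ converges in distribution under $\prob_{\theta_n}$ to $Z+t$, with $Z$ standard normal. In \eqref{eq:pratt}, the set $N_n$ contributes $O(n^{k/2}\lambda^n)$, and Lemma~\ref{lem:global}(b) dominates the rest of the integrand. Therefore
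\[ \limsup_n v_\alpha V_n(\theta_n)\le\int\prob(|Z+t|\le q_{\alpha-2\eta})\,dt=v_{\alpha-2\eta}. \]
Now let $b=b(n)\to\infty$ slowly, diagonalizing over rational $\alpha$ and a compact exhaustion of $\Theta$. The remaining levels follow because $\Pi_\alpha$ is monotone and $v_\alpha$ is continuous in $\alpha$.
\end{proof}

\section{A characterization of efficient ordinary IMs}
\label{S:group}

\subsection{When the cost vanishes}

\begin{thm}
\label{thm:bounds}
Let $\bar h$ be any vector of $k$ orthonormal functions in $L^2(\prob_U)$, and let $C_\theta=\int\bar h\,h_\theta^\top\,d\prob_U$. Then, for each $\alpha\in(0,1)$,
\[ 1\le\Lambda_\alpha(\nu)\le\int|\det C_\theta|^{-1}\,\nu(d\theta). \]
Moreover, $\Lambda_\alpha(\nu)=1$ if and only if $H_\theta$ is the same for $\nu$-almost every $\theta$.
\end{thm}

\begin{proof}
By \eqref{eq:np}, $v_\alpha\Lambda_\alpha(\nu)$ is the minimum of $\int\E\{1_A\,\rho(W_\theta)\}\,\nu(d\theta)$ over events $A$ of probability $1-\alpha$. For a fixed $\theta$, the expectation is minimized by $B_\theta=\{|W_\theta|\le q_\alpha\}$, uniquely up to null sets. Its minimum is $v_\alpha$, because $\rho$ is the reciprocal of the standard normal density. This proves the lower bound.

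If equality holds, then the minimizing $A$ agrees almost surely with $B_\theta$ for $\nu$-almost every $\theta$. But if $H_\theta\ne H_\vartheta$, then some component of $W_\theta$ has positive conditional variance given $W_\vartheta$, and so $\prob(B_\vartheta\setminus B_\theta)>0$. Equality thus forces a common score space.

For the upper bound, take $A=\{|W(\bar h)|\le q_\alpha\}$. By \eqref{eq:rho} and a Gaussian change of measure,
\[ \E\{1_A\,\rho(W_\theta)\}=\int\prob\{|W(\bar h)+C_\theta t|\le q_\alpha\}\,dt=v_\alpha/|\det C_\theta|. \]
If there is a common score space, let $\bar h$ be an orthonormal basis of it. Then $C_\theta$ is orthogonal, and $\Lambda_\alpha(\nu)=1$.
\end{proof}

\begin{cor}
\label{cor:null}
Fix $\alpha$ and a sequence of ordinary IMs. All points of $\Theta^\star$ at which the sequence is efficient have the same score space. If the association is smooth and real-analytic in $(\theta,u)$, and $H_\theta$ is not constant, then these points form a Lebesgue null set.
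\end{cor}

\begin{proof}
For the first claim, apply Theorems~\ref{thm:cost}(a) and~\ref{thm:bounds} with $\nu$ uniform on two such points.

For the second, let $H$ be the common score space, regarded as a space of continuous functions. Choose points $w_1,\ldots,w_k\in\UU$ and a basis $\psi_1,\ldots,\psi_k$ of $H$ with $\psi_i(w_j)=1\{i=j\}$. Writing $\sigma_\theta=s_\theta\circ a(\theta,\cdot)$, one has $H_\theta=H$ if and only if
\[ \sigma_\theta(u)=\sum_{j=1}^k\sigma_\theta(w_j)\,\psi_j(u)\quad\text{for all }u\in\UU. \]
For each $u$, both sides are analytic in $\theta$. So the identity holds either on a null set or on the whole connected set $\Theta$.
\end{proof}

Taking $\nu$ to be a point mass shows that an ordinary IM has $\liminf V_n(\theta)\ge1$ throughout $\Theta^\star\cap\operatorname{int}K$. So, for a smooth association with non-constant $H_\theta$, the fused sequence in Theorem~\ref{thm:cost}(c) asymptotically dominates \emph{every} ordinary sequence. Moreover, once $n$ is large, no ordinary IM has its level-$\alpha$ regions inside those of the fused IM. The complete-class theorem is therefore false, for such an association, if fusion is not allowed.

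\subsection{Only groups avoid fusion}

It remains to find out when $H_\theta$ is constant. Superscripts will denote the coordinates of a single observation. Call a smooth association a \emph{quantile association} if $a^j(\theta,u)$ depends on $u$ only through $u^1,\ldots,u^j$ and is increasing in $u^j$. Then $R_\theta$ is the vector of successive conditional distribution functions (Rosenblatt, 1952). For $d=1$, this is the familiar $X_i=F_\theta^{-1}(U_i)$.

\begin{thm}
\label{thm:group}
For a quantile association and any $\theta_0\in\Theta$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] For some $\alpha$, some sequence of ordinary IMs is efficient at every $\theta$.
\item[\rm(ii)] Some sequence of ordinary IMs is efficient at every $\theta$ and every $\alpha$.
\item[\rm(iii)] The score space $H_\theta$ does not depend on $\theta$.
\item[\rm(iv)] There are a connected $k$-dimensional Lie group $G$, acting smoothly and effectively on $\XX$, and a diffeomorphism $\theta\mapsto g_\theta$ onto an open subset of $G$, such that
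\[ a(\theta,u)=g_\theta\,a(\theta_0,u). \]
\end{itemize}
\end{thm}

\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii) by Corollary~\ref{cor:null}. Under (iii), the vectors $h_\vartheta$ differ only by orthogonal matrices, so $|Z_n(\vartheta)|$ is free of $\vartheta$. The IM built for Theorem~\ref{thm:cost}(c) is then ordinary, which gives (ii). The equivalence of (iii) and (iv) takes three steps.

\emph{Step 1: scores determine vector fields.} For $e\in\RR^k$ and small $\tau$, let $\varphi_\tau=R_{\theta+\tau e}\circ R_\theta^{-1}$. Define a smooth vector field on $\UU$ by
\[ \xi_{\theta,e}=\partial_\tau\varphi_\tau|_{\tau=0}, \]
and let $\g_\theta=\{\xi_{\theta,e}:e\in\RR^k\}$. Under $\prob_{\theta+\tau e}$, the variable $R_\theta(X_1)$ has density
\[ \det D\varphi_\tau=(f_{\theta+\tau e}/f_\theta)\circ a(\theta,\cdot). \]
Differentiating at $\tau=0$ gives
\begin{equation}
\label{eq:div}
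\dv\xi_{\theta,e}=e^\top s_\theta\circ a(\theta,\cdot).
\end{equation}
Thus the divergence maps $\g_\theta$ onto $H_\theta$, and $\dim\g_\theta=k$.

In general a divergence does not determine its vector field, but here the triangular structure ensures that it does. Fix $j\le d$, $y\in(0,1)$, and a continuous, compactly supported function $\chi$ of $w=(u^1,\ldots,u^{j-1})$. For $j=1$, take $\chi=1$ and omit the integrals over $w$. Put
\[ \psi(u)=\chi(w)\,(1\{u^j\le y\}-y). \]
Under $\prob_{\theta+\tau e}$, the first $j-1$ coordinates of $R_\theta(X_1)$ have the smooth density $p_\tau=\prod_{l<j}\partial\varphi_\tau^l/\partial u^l$, and the $j$th has conditional distribution function $\varphi_\tau^j(w,\cdot)$. Hence
\[ \E_{\theta+\tau e}\,\psi(R_\theta(X_1))=\int\chi(w)\,\{\varphi^j_\tau(w,y)-y\}\,p_\tau(w)\,dw. \]
Differentiate at $\tau=0$, where $\varphi_0$ is the identity and $p_0=1$. On the left, use $L^1$-differentiability and \eqref{eq:div}; on the right, use the compact support of $\chi$. The result, for $\xi=\xi_{\theta,e}$, is
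\[ \int\psi\,\dv\xi\,du=\int\chi(w)\,\xi^j(w,y)\,dw. \]
This identity is linear in $\xi$, and $\psi$ does not involve $\theta$. So it holds on the linear span of all the spaces $\g_\theta$, and it shows that the divergence is injective on that span. Consequently, $H_\theta$ is constant if and only if $\g_\theta$ is constant.

\emph{Step 2: (iv) implies (iii).} Under (iv),
\[ \varphi_\tau=R_{\theta_0}\circ(g_{\theta+\tau e}^{-1}\,g_\theta)\circ R_{\theta_0}^{-1}. \]
So every $\xi_{\theta,e}$ is an infinitesimal generator of the action of $G$, transported to $\UU$ by $R_{\theta_0}$. These generators form one space of dimension at most $k$, which must then equal every $\g_\theta$.

\emph{Step 3: (iii) implies (iv).} Suppose that $\g_\theta=\g$ for all $\theta$. Let $\partial_i=\partial/\partial\theta_i$, and let $\xi_i$ be the field for the $i$th coordinate direction, so that $\partial_iR_\theta=\xi_i\circ R_\theta$. Then
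\[ \partial_j\partial_iR_\theta=(\partial_j\xi_i+D\xi_i\,\xi_j)\circ R_\theta, \]
and symmetry of second derivatives yields
\[ [\xi_i,\xi_j]:=D\xi_j\,\xi_i-D\xi_i\,\xi_j=\partial_j\xi_i-\partial_i\xi_j. \]
The right side belongs to $\g$, since a finite-dimensional space of vector fields is closed under pointwise limits. Thus $\g$ is a Lie algebra.

For $\zeta\in\g$, let $e_\zeta(\theta)$ be the unique $e$ with $\xi_{\theta,e}=\zeta$. It is linear in $\zeta$. It is also smooth in $\theta$, because coordinates in $\g$ can be read off from finitely many point evaluations. Given $\vartheta\in\Theta$, let $\theta_\zeta(\tau)$ solve $\dot\theta=e_\zeta(\theta)$ with $\theta_\zeta(0)=\vartheta$, for $\tau$ near zero. For every $u\in\UU$,
\[ \tau\mapsto R_{\theta_\zeta(\tau)}\circ R_\vartheta^{-1}(u) \]
is the integral curve of $\zeta$ through $u$. These curves all exist on a common time interval, so $\zeta$ is complete.

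By the theorem of Palais (1957, Chap.~IV), a finite-dimensional Lie algebra of complete vector fields is the algebra of generators of a smooth, effective action of a connected Lie group $G$ of the same dimension. The map $\zeta\mapsto\theta_\zeta(1)$ is defined near $0$, and its derivative there is the isomorphism $\zeta\mapsto e_\zeta(\vartheta)$. So it has a smooth local inverse $\zeta(\theta)$, and, for $\theta$ near $\vartheta$, the map $R_\theta\circ R_\vartheta^{-1}$ is the time-one flow of $\zeta(\theta)$, an element of $G$.

Since $\vartheta$ was arbitrary and $\Theta$ is connected, $\theta\mapsto R_\theta\circ R_{\theta_0}^{-1}$ maps all of $\Theta$ into $G$ and is a local diffeomorphism. It is injective by identifiability. Finally, transport the action to $\XX$ by $R_{\theta_0}^{-1}$ and take inverses. This gives (iv), with $g_\theta=R_\theta^{-1}\circ R_{\theta_0}$.
\end{proof}

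For real-valued data, the groups can be listed.

\begin{cor}
\label{cor:line}
Let $X_i=F_\theta^{-1}(U_i)$ be a smooth association, and suppose that there is no $x\in\XX$ at which $F_\theta(x)$ is free of $\theta$. Then some sequence of ordinary IMs is efficient everywhere if and only if, after a smooth reparametrization and an increasing diffeomorphism $\omega:\XX\to\RR$, the model has one of the following forms, with the distribution of $\varepsilon$ fixed:
\begin{align*}
k=1:&\quad\omega(X_1)=\mu+\varepsilon;\\
k=2:&\quad\omega(X_1)=\mu+\sigma\varepsilon,&&\sigma>0;\\
k=3:&\quad\omega(X_1)=\mu+\varepsilon+2\operatorname{Arg}(1+ze^{-\mathrm{i}\varepsilon}),&&z\in\mathbb{C},\ |z|<1.
\end{align*}
In each case the parameters range over an open set. If $k\ge4$, then there is no such sequence.
\end{cor}

\begin{proof}
A point fixed by the group $G$ in Theorem~\ref{thm:group} would make $F_\theta(x)=F_{\theta_0}(g_\theta^{-1}x)$ constant. So every orbit is an open interval, and $G$ is transitive on the interval $\XX$. Lie's classification (see Ghys, 2001, Sec.~4.1) says that a connected Lie group acting effectively and transitively on the line is smoothly conjugate to one of three groups: the translations, the increasing affine maps, or the universal cover of $\mathrm{PSL}_2(\RR)$. The last consists of the lifts to $\RR$ of the circle maps
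\[ e^{\mathrm{i}y}\mapsto e^{\mathrm{i}\mu}\,\frac{e^{\mathrm{i}y}+z}{1+\bar ze^{\mathrm{i}y}}, \]
and these are the maps displayed for $k=3$. All three groups are preserved under conjugation by $y\mapsto-y$, so $\omega$ can be taken increasing. Conversely, all three act by increasing maps, so the quantile association of each listed model satisfies (iv).
\end{proof}

\section{Remarks}
\label{S:remarks}

\subsection{On the scope of the results}

The proof of Theorem~\ref{thm:cost}(a) uses only \eqref{eq:key}, with a calibrated $\gamma$. It therefore covers non-nested random sets. It covers the repair of empty sets by conditioning or by stretching (Ermini Leaf and Liu, 2012), since both only raise the contour. It also covers the conditional IMs of Martin and Liu (2015, Sec.~3) derived from \eqref{eq:assoc} by a parameter-free decomposition of $u$. There, one feature $\tau_1(u)$ is predicted given an observed feature $\tau_2(u)$, and \eqref{eq:key} holds with $\gamma(u)$ equal to the conditional contour at $\tau_1(u)$ given $\tau_2(u)$. None of these devices can replace fusion.

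The bound does not cover associations that are rebuilt for each $n$. For instance, the quantile association for a binomial \emph{total}, with the usual symmetric random set, returns the efficient Clopper--Pearson interval. So a restriction such as \eqref{eq:assoc} is needed. The results show that passing to such an association does more than reduce dimension: it changes the way in which samples at different parameter values are coupled.

Finally, the IM in Theorem~\ref{thm:cost}(b) is meant to show that the bound is sharp, and is not a practical proposal. Its non-emptiness is secured by the negligible set $N_n$, and its regions may have zero volume for some samples.

\subsection{On connections to the fiducial and testing literature}

Lindley (1958) showed that a one-parameter fiducial distribution is a Bayesian posterior exactly when the model can be transformed to a location family, and Brillinger (1963) gave conditions for a statistical problem to be invariant under a Lie group. Infinitesimal arguments like Step~3 above belong to that tradition, as does the differential equation that Martin and Liu (2015, Sec.~4) use to look for exact reductions of the auxiliary variable. What is different in Theorem~\ref{thm:group} is the hypothesis. No invariance or exact reduction is assumed, and first-order efficiency at a single confidence level already produces the group.

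An ordinary IM amounts to one goodness-of-fit test for $U$, which must have power in all the directions $H_\theta$ at once. The idea that score correlations govern such compromises goes back at least to Gastwirth (1966), and Janssen (2000) showed that any one test has appreciable local power in essentially finitely many directions. The variable $M$ is an exponential average of score statistics, of the kind that Andrews and Ploberger (1994) found optimal when a nuisance parameter is present only under the alternative.

\section{Examples}
\label{S:examples}

\subsection{Correlation problem}

Let $X_1=(X^1,X^2)$ be bivariate normal with zero means, unit variances and correlation $\theta$. Martin and Liu (2015) treat this problem with a local conditional IM, which is a fused IM. Their starting point is obtained by summing squares in the smooth association
\[ \frac{X^1+X^2}{\sqrt2}=(1+\theta)^{1/2}\varepsilon_1,\qquad\frac{X^1-X^2}{\sqrt2}=(1-\theta)^{1/2}\varepsilon_2, \]
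where $\varepsilon_j$ is the standard normal quantile of $U^j$. The score is proportional to $(1-\theta)(\varepsilon_1^2-1)-(1+\theta)(\varepsilon_2^2-1)$, so
\[ h_\theta=\frac{\bar h-\theta\tilde h}{(1+\theta^2)^{1/2}},\qquad\bar h=\frac{\varepsilon_1^2-\varepsilon_2^2}2,\qquad\tilde h=\frac{\varepsilon_1^2+\varepsilon_2^2-2}2, \]
with $\bar h,\tilde h$ orthonormal. The score spaces are all different. Hence an ordinary sequence is efficient at no more than one value of $\theta$ and, for any $\nu$ other than a point mass,
\[ 1<\Lambda_\alpha(\nu)\le\int(1+\theta^2)^{1/2}\,\nu(d\theta). \]

No other association of the form \eqref{eq:assoc} removes the loss. Indeed, the distribution of $h_\theta$ depends only on the model, and
\[ \E h_\theta^3=-\frac{6\theta+2\theta^3}{(1+\theta^2)^{3/2}} \]
is odd and strictly decreasing on $(-1,1)$. Since $H_\theta=H_\vartheta$ requires $h_\theta=\pm h_\vartheta$, it requires $\vartheta=\pm\theta$. Whichever such association is used, an ordinary sequence is efficient at no more than two points of $\Theta^\star$.

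\subsection{Rare events}

The loss just found is modest, but there is no bound in general. Let $k=1$, and let $\nu$ be uniform on $p$ points. Suppose that, as $p\to\infty$, the correlations between the corresponding $h_\theta$ are uniformly $o(1/p)$. I claim that
\begin{equation}
\label{eq:large}
\Lambda_\alpha(\nu)\ge\{1-\alpha-o(1)\}\,(2\log p)^{1/2}/q_\alpha.
\end{equation}
The covariance matrix of the $p$ variables $W_\theta$ is within $o(1)$ of the identity in Frobenius norm. So, by Pinsker's inequality, they may be replaced by independent variables at a total variation cost of $o(1)$. Put $y=(2\log p)^{1/2}$. Each variable $\rho(W_\theta)1\{|W_\theta|\le y\}$ has mean $2y$ and is at most $(2\pi)^{1/2}p$. The average of $p$ independent copies thus has mean $2y$ and variance $O(y)$. By Chebyshev's inequality, $M\ge\{2-o(1)\}y$ with probability tending to one. Since $v_\alpha=2q_\alpha$, the claim follows.

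Consider first the contamination model $(1-\theta)\nm(0,1)+\theta\,\nm(0,4)$, for $0<\theta<1$. Here $\E_\theta|s_\theta|\le2$, while $I_\theta\to\infty$ as $\theta\to0$, by Fatou's lemma. So $h_\theta\to0$ in $L^1$, hence weakly in $L^2$, and one can select any number of points with arbitrarily small correlations. By \eqref{eq:large}, $\sup_\nu\Lambda_\alpha(\nu)=\infty$. The quantile association is smooth, so fusion improves the average length by an arbitrarily large factor.

For Bernoulli trials there is an explicit rate. Under any association \eqref{eq:assoc}, success is an event in $\UU$ of probability $\theta$. For $\vartheta<\theta\le\frac12$, the covariance of two such indicators is at most $\vartheta$ in absolute value, so their correlation is at most $2(\vartheta/\theta)^{1/2}$ in absolute value. Given a small $\epsilon$, let $\ell=\log(1/\epsilon)$ and $p=\lfloor\ell/(4\log\ell)\rfloor$, and choose
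\[ \theta_j\in\Theta^\star\cap(\ell^{-4j},\,2\ell^{-4j}),\qquad j=1,\ldots,p. \]
These points lie inside $K=[\epsilon,\frac12]$, and the correlations are $O(\ell^{-2})=o(1/p)$. Every sequence of ordinary IMs therefore satisfies
\[ \liminf_{n\to\infty}\ \sup_{\epsilon\le\theta\le1/2}V_n(\theta)\ge\frac{1-\alpha-o(1)}{q_\alpha}\,\{2\log\log(1/\epsilon)\}^{1/2}\quad\text{as }\epsilon\to0. \]

\subsection{A projective model}

The third case of Corollary~\ref{cor:line} does occur. Take
\[ X_1=\mu+\varepsilon+2\operatorname{Arg}(1+ze^{-\mathrm{i}\varepsilon}),\qquad\varepsilon\sim\nm(0,1). \]
The model is identifiable, since an increasing continuous function of $\varepsilon$ is determined by its distribution. The generators of the group are the fields $\zeta(y)\,d/dy$ with $\zeta\in\operatorname{span}\{1,\cos,\sin\}$. By the calculation in \eqref{eq:div} and Step~2, the scores are the functions $\zeta'(\varepsilon)-\varepsilon\zeta(\varepsilon)$. More precisely, the score vector is an invertible matrix, smooth in $(\mu,z)$, times
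\[ (\varepsilon,\ \ \varepsilon\cos\varepsilon+\sin\varepsilon,\ \ \varepsilon\sin\varepsilon-\cos\varepsilon)^\top. \]
These three functions are square integrable and linearly independent. The information is therefore continuous and non-singular, which, for smooth densities, implies regularity (Bickel et al., 1998, Prop.~2.1.1). A single random set, built from the sample means of these functions as in Theorem~\ref{thm:cost}(c), is efficient at every value of the three parameters.

\section{Discussion}
\label{S:discuss}

Fusion entered the complete-class theorem as a step in a proof, but it is a real enlargement of the IM framework. With a quantile association for iid data, predicting the auxiliary variable without reference to the parameter can be efficient exactly in group models, the same setting in which the fiducial argument has traditionally succeeded. Elsewhere, either the random set must depend on the candidate parameter value or the association must be changed, and $\Lambda_\alpha(\nu)$ measures the cost of doing neither.

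Two questions are left open. The results concern regions for the full parameter, and it would be useful to know the corresponding cost for an interest parameter. Also, for discrete data the association is not invertible, and Theorem~\ref{thm:cost} gives only a lower bound. I do not know the exact cost in that case.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Andrews, D.~W.~K. and Ploberger, W. (1994). Optimal tests when a nuisance parameter is present only under the alternative. \emph{Econometrica}, 62:1383--1414.

Bickel, P.~J., Klaassen, C.~A.~J., Ritov, Y., and Wellner, J.~A. (1998). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Springer, New York.

Brillinger, D.~R. (1963). Necessary and sufficient conditions for a statistical problem to be invariant under a Lie group. \emph{Ann. Math. Statist.}, 34:492--500.

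Ermini Leaf, D. and Liu, C. (2012). Inference about constrained parameters using the elastic belief method. \emph{Internat. J. Approx. Reason.}, 53:709--727.

Gastwirth, J.~L. (1966). On robust procedures. \emph{J. Amer. Statist. Assoc.}, 61:929--948.

Ghys, \'E. (2001). Groups acting on the circle. \emph{Enseign. Math.}, 47:329--407.

Janssen, A. (2000). Global power functions of goodness of fit tests. \emph{Ann. Statist.}, 28:239--253.

Lindley, D.~V. (1958). Fiducial distributions and Bayes' theorem. \emph{J. Roy. Statist. Soc. Ser. B}, 20:102--107.

Martin, R. (2017). A mathematical characterization of confidence as valid belief. {\tt arXiv:1707.00486}.

Martin, R. (2021). An imprecise-probabilistic characterization of frequentist statistical inference. {\tt arXiv:2112.10904}.

Martin, R. and Liu, C. (2013). Inferential models: a framework for prior-free posterior probabilistic inference. \emph{J. Amer. Statist. Assoc.}, 108:301--313.

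Martin, R. and Liu, C. (2015). Conditional inferential models: combining information for prior-free probabilistic inference. \emph{J. R. Stat. Soc. Ser. B}, 77:195--217.

Martin, R. and Williams, J.~P. (2025). Asymptotic efficiency of inferential models and a possibilistic Bernstein--von Mises theorem. {\tt arXiv:2412.15243}.

McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics, 1989}, pages 148--188. Cambridge University Press.

Palais, R.~S. (1957). A global formulation of the Lie theory of transformation groups. \emph{Mem. Amer. Math. Soc.}, No.~22.

Pratt, J.~W. (1961). Length of confidence intervals. \emph{J. Amer. Statist. Assoc.}, 56:549--567.

Raner, M. (2026a). Efficiency of valid inferential models: Choquet-risk optimal possibility measures, and direct comparisons. {\tt arXiv:2606.30229}.

Raner, M. (2026b). Efficient inferential models and their fiducial connections. {\tt arXiv:2611.32930}.

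Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Ann. Math. Statist.}, 23:470--472.

\endgroup
\end{document}
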